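\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On rates of consistency of nonparametric tests on convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For signal detection in Gaussian white noise, Ermakov showed that a closed bounded convex center-symmetric set $U$, with a shrinking $\LL_2$-ball removed, admits consistent tests exactly when $U$ is compact. We determine how much compactness is needed for a given rate $n^{-r}$, $r=2s/(1+4s)$. Entropy numbers $O(k^{-s})$ are necessary, and entropy numbers $O(k^{-s-\min(s,1/4)})$ are sufficient. For sets of type $p$, the number $1/4$ is replaced by $1/(2p)-1/4$. No logarithmic factors are lost, and every pair of exponents allowed by these conditions occurs. In particular, testing is polynomially faster than estimation on every convex set with entropy numbers of order $k^{-\gamma}$, $\gamma>1/2$. For images of the ball of a given Banach space, the critical exponent is determined by the cotype of the dual space. Under cotype 2, Besov bodies are the largest sets for all tests. The upper bound extends to estimation of the squared norm of the signal.
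\end{abstract}

\section{Introduction}

A nonparametric hypothesis can be tested with uniform power only if the alternatives are restricted in advance to some set $U$. Suppose that we observe
\begin{equation}\label{model}
dY_n(t)=f(t)\,dt+n^{-1/2}\,dw(t),\qquad t\in[0,1],
\end{equation}
where $dw$ is Gaussian white noise, and test $\mathbb H_0: f=0$ against
$$
f\in V(\rho)=\{f\in U:\ \|f\|\ge\rho\}.
$$
Here $\|\cdot\|$ is the norm of $\LL_2(0,1)$. Let $\rho_n(U)$ be the smallest radius for which this can be done.

Ermakov \cite{erm} proved that, for a closed bounded convex center-symmetric set $U$, consistent tests with radii tending to zero exist if and only if $U$ is compact. He also studied chi-squared, kernel-based and other quadratic tests. For these tests the largest convex ortho-symmetric sets on which the rate $n^{-r}$ is attained are the Besov bodies $\bar{\mathbb B}^s_{2\infty}(P_0)$, where
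\begin{equation}\label{rs}
r=\frac{2s}{1+4s},\qquad s=\frac{r}{2-4r},\qquad 0<r<1/2 .
\end{equation}
The first result concerns all tests but gives no rates. The second gives rates for particular tests. We study rates for all tests and all convex center-symmetric sets, and answer three questions.

\medskip
{\it How compact must $U$ be for some test to attain the rate $n^{-r}$?}

For estimation the answer is classical. If the entropy numbers satisfy $e_k(U)\asymp k^{-\gamma}$, the minimax rate is $n^{-\gamma/(2\gamma+1)}$ (see \cite{bir,yb}). Rates of testing have been found for particular families, such as ellipsoids, $\ell_p$-bodies and Besov balls \cite{er90,ls,bar,is}. For quadratically convex ortho-symmetric sets they are given by Kolmogorov widths \cite{ln}; see also \cite{ln2}. Subsets of a sphere are studied by geometric methods in \cite{apv}.

Gerber and Polyanskiy \cite{gp} observed in several models a relation between estimation and testing which, in our notation, reads $s=\gamma$. The work closest to ours is that of Jia and Polyanskiy \cite{jp}, who posed the problem of describing rates of testing through entropy. For ortho-symmetric convex sets they proved, up to a logarithmic factor, the inequality corresponding to $s\le\gamma$. They also showed that equality fails for the set $\{\sum_j j|\theta_j|\le1\}$, where $\gamma=3/2$ and $s=5/4$. In the opposite direction, the general bounds known to us come from two sources. The norm of an estimator gives $s\ge\gamma/2$. Kolmogorov widths give $s\ge\gamma-1/2$ on $\ell_1$-bodies.

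We show (Theorems \ref{trate} and \ref{tsharp}) that the exact range for convex center-symmetric sets is
\begin{equation}\label{range}
\max\{\gamma/2,\ \gamma-1/4\}\le s\le\gamma .
\end{equation}
For sets of type $p$, $1\le p\le2$, the same holds with $1/4$ replaced by $1/(2p)-1/4$. Thus the rate that Lepski and Spokoiny \cite{ls} obtained for Besov balls by wavelet thresholding depends only on entropy and type. No basis is needed. The example of \cite{jp} is the worst convex set with its entropy. Another consequence is the following.

{\it If a convex set has entropy numbers of order $k^{-\gamma}$ with $\gamma>1/2$, then signals in it can be detected at the rate $n^{-1/2+1/(8\gamma)}$, which is polynomially faster than any estimator converges.}

This statement fails for $\gamma\le1/2$, and it fails for every $\gamma$ without convexity.

\medskip
{\it For which functional spaces does entropy determine the rate?}

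Let $X$ be a Banach space and let $q$ be the infimum of the cotypes of $X^*$. For images of the unit ball of $X$, the critical value of the number $1/4$ in (\ref{range}) is $1/4-1/(2q)$ (Theorem \ref{tspace}). So the relation $s=\gamma$ between the exponents holds for all such images exactly when $q=2$.

\medskip
{\it Are Besov bodies still the largest sets when all tests are allowed?}

They are, among sets whose support function has cotype 2. On such a set some test attains the rate $n^{-r}$ if and only if the set lies in a body $\bar{\mathbb B}^s_{2\infty}(P_0)$ for some orthonormal basis (Theorem \ref{tbesov}).

\medskip
The upper bounds come from one construction (Theorem \ref{tup}). We take the maximal correlation of the observation with a finite net, after adding to the observation a sum of several fixed alternatives with random signs. A sum of $m$ alternatives is large enough to be seen by the net. Hence at some intermediate step every further alternative must increase the mean of the statistic. Type enters through the norm of this sum, as in Maurey's empirical method (see \cite{carl}).

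Section \ref{sdef} contains the definitions. Nonasymptotic bounds are stated in section \ref{sbounds}. The first question is answered in section \ref{srate}, and the other two in section \ref{slargest}. Section \ref{squad} applies the construction to estimation of $\|f\|^2$. All proofs are in the Appendix.

The letters $c$, $C$ stand for positive constants that may change from line to line. We write $\ip{\cdot}{\cdot}$ for the inner product and $B$ for the closed unit ball of $\LL_2(0,1)$. The signs $\eps_1,\eps_2,\ldots$ are independent, uniform on $\{-1,1\}$ and independent of everything else. Numbers $r$ and $s$ are always related by (\ref{rs}). For an orthonormal basis $\phi_j$ put
$$
\bar{\mathbb B}^s_{2\infty}(P_0)=\Bigl\{\sum_j\theta_j\phi_j:\ \sup_{\lambda>0}\lambda^{2s}\sum_{j>\lambda}\theta_j^2\le P_0\Bigr\}.
$$

\section{Main definitions}\label{sdef}

Unless stated otherwise, $U\ne\{0\}$ is closed, bounded, convex and center-symmetric. Only the Hilbert structure of $\LL_2(0,1)$ is used, so the interval may be replaced by any other domain.

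\subsection{Separation radius}
For a test $K$ let $\alpha(K)$ be the type I error probability. Let $\beta(K,V)$ be the supremum over $f\in V$ of the type II error probabilities, with $\beta(K,\emptyset)=0$. Put
$$
\rho_n(U)=\inf\{\rho>0:\ \alpha(K)+\beta(K,V(\rho))\le1/2\ \text{ for some test }K\}.
$$

\subsection{Entropy}
The entropy number $e_k(U)$ is the infimum of $\delta$ such that $U$ can be covered by $2^k$ balls of radius $\delta$.

The local entropy $H(\delta)$ is the logarithm of the largest number of points of $U\cap\delta B$ with all pairwise distances greater than $\delta/2$. It may be infinite. Since $tU\subset U$ for $0<t<1$, the function $H$ is nonincreasing.

\subsection{Type and cotype}
Let $\|f\|_U=\inf\{t>0: f\in tU\}$ and
$$
\tau_m=\sup_{f_1,\ldots,f_m\in U}\ m^{-1/2}\Bigl(\E\Bigl\|\sum_{i=1}^m\eps_if_i\Bigr\|_U^2\Bigr)^{1/2}.
$$
Then $1\le\tau_m\le m^{1/2}$. We say that $U$ has {\sl type} $p$, $1\le p\le2$, if $\tau_m\le Cm^{1/p-1/2}$ for all $m$. Every $U$ has type 1. The unit ball of a space of Rademacher type $p$ has type $p$. In particular, balls of subspaces and quotients of $\LL_p$ or $\ell_p$, $1\le p<\infty$, have type $\min\{p,2\}$ (see \cite{djt}). Put
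$$
a_p=\frac1{2p}-\frac14 .
$$

A seminorm $h$ has {\sl cotype} $q$, $2\le q\le\infty$, if for all finite families $x_i$
$$
\Bigl(\sum_i h^q(x_i)\Bigr)^{1/q}\le C\Bigl(\E\, h^2\Bigl(\sum_i\eps_ix_i\Bigr)\Bigr)^{1/2},
$$
with a maximum on the left for $q=\infty$. The support function of $U$ is the seminorm $h_U(x)=\sup_{f\in U}\ip xf$.

\section{Bounds for the separation radius}\label{sbounds}

\begin{thm}\label{tup}
Let $\delta>0$ with $H(\delta)<\infty$, let $x>0$, and let $m\ge1$ be an integer. Put
\begin{equation}\label{rho}
\rho=2\tau_m\delta+5\Bigl(\frac{H(\delta)+1}{mn}\Bigr)^{1/2}+10\Bigl(\frac{mx}{n}\Bigr)^{1/2}.
\end{equation}
Then there is a test $K$ with $\alpha(K)\le e^{-x}$ and $\beta(K,V(\rho))\le e^{-x}$.
\end{thm}

The test statistic is
\begin{equation}\label{stat}
T=\E_\eps\max_{g\in\mathcal G}\Bigl|\int_0^1 g\,dY_n+\sum_{i=1}^l\eps_i\ip{f_i}{g}\Bigr|.
\end{equation}
Here $\delta\mathcal G$ is a net of $U\cap\delta B$, and $f_1,\ldots,f_l$, $l<m$, are alternatives chosen before the observation. The choice $m=1$ gives the bound that follows from estimation. The new rates come from $m\asymp H^{1/2}(\delta)$. We make no claim about the computational cost of (\ref{stat}).

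\begin{thm}\label{tlow}
For any test $K$ and any $\rho>0$ with $H(4\rho)>0$,
$$
\alpha(K)+\beta(K,V(\rho))\ge1-\frac{16\,n\rho^2}{H^{1/2}(4\rho)} .
$$
\end{thm}

The set $U$ is compact if and only if $H$ is finite (Lemma \ref{lent}). So Theorems \ref{tup} and \ref{tlow} contain the compactness criterion of \cite{erm}. For sets of type 2 the two bounds agree for every $n$.

\begin{thm}\label{ttwo}
Let $\tau=\sup_m\tau_m<\infty$ and $\delta_n=\sup\{\delta>0:\ n^2\delta^4\le H(\delta)\}$. Then $\delta_n/8\le\rho_n(U)\le C\tau\delta_n$ with an absolute constant $C$.
\end{thm}

The equation $n^2\delta^4=H(\delta)$ is the analogue for testing of the Le Cam--Birg\'e equation $n\delta^2=H(\delta)$ for estimation.

\section{Necessary and sufficient conditions for the rate $n^{-r}$}\label{srate}

\begin{thm}\label{trate}
The following two statements hold.

{\sl i.} If $\rho_n(U)=O(n^{-r})$, then $e_k(U)=O(k^{-s})$.

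{\sl ii.} If $U$ has type $p$ and $e_k(U)=O(k^{-s-\min\{s,a_p\}})$, then $\rho_n(U)=O(n^{-r})$.
\end{thm}

The next theorem shows that entropy and type impose no further restriction on the exponent.

\begin{thm}\label{tsharp}
Let $1\le p\le2$, $\gamma>0$ and $\max\{\gamma/2,\gamma-a_p\}\le s\le\gamma$. Then there is an ortho-symmetric set $U$ of type $p$ with $e_k(U)\asymp k^{-\gamma}$ and $\rho_n(U)\asymp n^{-r}$.
\end{thm}

The sets in Theorem \ref{tsharp} are weighted $\ell_p$-bodies. Their entropy and the priors used for them are well known \cite{kuhn,bar,is}. We include the short calculations because they are needed again for Theorem \ref{tspace}.

\begin{remark}{\rm
Symmetry is not needed for the upper bound. If $U$ is any compact convex set and $f_0\in U$, then $U-f_0\subset U-U$ and $e_{2k}(U-U)\le2e_k(U)$. So {\sl ii.} with $p=1$ applies to every simple hypothesis $f=f_0$.

Convexity is needed. The set $\{\pm\log^{-\gamma}(j+1)\,\phi_j,\ j\ge1\}$ has $e_k\asymp k^{-\gamma}$. Lemma \ref{lprior} with $l=1$ shows that its separation radius is at least $cn^{-\gamma/(2\gamma+1)}$.}
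\end{remark}

\noindent{\sl Example 1.} Let $U$ be the unit ball of the Sobolev space $W^l_p([0,1]^d)$, with $l$ an integer, $1\le p\le2$ and $l/d>1/p-1/2$. It has type $p$, and $e_k(U)\asymp k^{-l/d}$ by \cite{bs}. Theorem \ref{trate} gives the exponent $s=l/d-a_p$ of \cite{ls}.

\smallskip
\noindent{\sl Example 2.} Consider shallow ReLU networks on the unit ball of $\mathbb R^d$, $d\ge2$. Let $U$ be the closed convex hull of the functions $\pm(\omega\cdot t+b)_+$ with $|\omega|=1$, $|b|\le2$. Then $e_k(U)\asymp k^{-1/2-3/(2d)}$ by \cite{sx}. Hence $\rho_n(U)=O(n^{-(d+6)/(4d+12)})$, while the rate of estimation is $n^{-(d+3)/(4d+6)}$.

\section{Largest sets for all tests}\label{slargest}

\subsection{Besov bodies}

\begin{thm}\label{tbesov}
Let $h_U$ have cotype 2. Then the following statements are equivalent.

{\sl i.} $\rho_n(U)=O(n^{-r})$.

{\sl ii.} $e_k(U)=O(k^{-s})$.

{\sl iii.} $U\subset\bar{\mathbb B}^s_{2\infty}(P_0)$ for some orthonormal basis and some $P_0$.
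\end{thm}

The assumption holds for images of balls of spaces of Rademacher type 2, for images of balls of $\LL_\infty$, and for quadratically convex ortho-symmetric sets. On all these sets, any rate $n^{-r}$ attained by some test is attained by a quadratic test. The step from {\sl ii.} to {\sl iii.} is a comparison of widths and entropy numbers of a kind known in Banach space theory \cite{mip,ptj}. We give a direct proof.

\subsection{Balls of a given Banach space}

Let $X$ be an infinite-dimensional real Banach space with unit ball $B_X$. Let $q\in[2,\infty]$ be the infimum of the cotypes of the norm of $X^*$. For a bounded operator $A:X\to\LL_2(0,1)$ let $U_A$ be the closure of $AB_X$. Put
$$
\gamma^*=s+\min\Bigl\{s,\ \frac14-\frac1{2q}\Bigr\}.
$$

\begin{thm}\label{tspace}
The following two statements hold.

{\sl i.} If $\gamma>\gamma^*$, then $e_k(U_A)=O(k^{-\gamma})$ implies $\rho_n(U_A)=O(n^{-r})$ for every $A$.

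{\sl ii.} If $0<\gamma<\gamma^*$, then there is $A$ with $e_k(U_A)=O(k^{-\gamma})$ and $\limsup_n n^r\rho_n(U_A)=\infty$.
\end{thm}

Statement {\sl i.} also holds at $\gamma=\gamma^*$ if $X$ has Rademacher type $p$ with $1/p+1/q=1$ (Theorem \ref{trate}), or if $X^*$ has cotype 2 (Theorem \ref{tbesov}). We do not settle this boundary case for general $X$.

\section{Estimation of the squared norm}\label{squad}

\begin{thm}\label{tquad}
Let $U$ be compact. For any integers $k,m\ge1$ there is an estimator $\hat Q$ such that, for all $f\in U$,
$$
\bigl(\E_f(\hat Q-\|f\|^2)^2\bigr)^{1/2}\le C\Bigl(\tau_m^2e_k^2(U)+\frac{m+k/m}{n}+\frac{\|f\|}{n^{1/2}}\Bigr),
$$
where $C$ is an absolute constant.
\end{thm}

Take $k=n$ and $m=\lceil n^{1/2}\rceil$. It follows that $\|f\|^2$ can be estimated at the rate $n^{-1/2}$ on every set of type $p$ with $e_k(U)=O(k^{-1/(2p)})$. Such an estimator yields a test with radius $O(n^{-1/4})$. Hence, by Theorem \ref{tsharp}, the exponent $1/(2p)$ cannot be lowered. The threshold $1/4$ was known for H\"older and Sobolev smoothness \cite{br,dn}, and the threshold $1/(2p)$ for $\ell_p$-bodies and Besov balls \cite{cl}.

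\appendix
\section{Proof of Theorems}

We write the observation as $y=f+n^{-1/2}\xi$, where $\ip\xi g=\int g\,dw$. Multiplying $y$, $U$, $\rho$ and $\delta$ by $n^{1/2}$ changes neither $\tau_m$ nor $H(\delta)$. So Theorems \ref{tup}, \ref{tlow} and \ref{tquad} are proved for $n=1$.

We use Gaussian concentration, the Gaussian Poincar\'e inequality and the usual bounds for maxima of Gaussian variables \cite{blm}. We also use Ingster's bound \cite{is}: if $f,f'$ are independent and have the same distribution on $V$, then for every test $K$
\begin{equation}\label{ing}
\alpha(K)+\beta(K,V)\ge1-\tfrac12\bigl(\E\exp\{n\ip f{f'}\}-1\bigr)^{1/2}.
\end{equation}

\subsection{Proof of Theorems of section \ref{sbounds}}

\begin{proof}[Proof of Theorem \ref{tup}]
We may assume that $V(\rho)$ is nonempty. Take $e^{H(\delta)}$ points as in the definition of $H(\delta)$ and divide them by $\delta$. This gives a set $\mathcal G\subset B$. Put $M(f)=\max_{g\in\mathcal G}|\ip fg|$.

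If $\|f\|>\delta\|f\|_U$, then $\delta f/\|f\|\in U\cap\delta B$. By maximality of $\mathcal G$, some $g\in\mathcal G$ is within $1/2$ of $f/\|f\|$, so $M(f)\ge\|f\|/2$. Therefore, for all $f$ in the linear span of $U$,
\begin{equation}\label{net}
M(f)\ge\tfrac12\bigl(\|f\|-\delta\|f\|_U\bigr).
\end{equation}

Let $\Theta=\{f\in U:\|f\|=\rho\}$ and $\Delta=(8x)^{1/2}$. For $f_1,\ldots,f_l\in\Theta$ put
$$
J(f_1,\ldots,f_l)=\E\, M\Bigl(\xi+\sum_{i=1}^l\eps_if_i\Bigr).
$$
For $l=0$ this number is $J_0=\E M(\xi)\le(2H(\delta)+2)^{1/2}$.

For $l=m$ the sum $S=\sum_{i\le m}\eps_if_i$ satisfies $\E\|S\|^2=m\rho^2$ and $\E\|S\|^4\le3m^2\rho^4$. H\"older's inequality gives $\E\|S\|\ge\rho(m/3)^{1/2}$. By Jensen's inequality, (\ref{net}) and (\ref{rho}),
\begin{equation}\label{growth}
J(f_1,\ldots,f_m)\ge\E M(S)\ge\frac{m^{1/2}}2\Bigl(\frac{\rho}{\sqrt3}-\tau_m\delta\Bigr)>J_0+m\Delta .
\end{equation}

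Choose $f_1,f_2,\ldots\in\Theta$ successively, as long as there is an element whose addition increases $J$ by less than $\Delta$. By (\ref{growth}) the process stops after $l<m$ steps. Then
\begin{equation}\label{stop}
J(f_1,\ldots,f_l,f)-J(f_1,\ldots,f_l)\ge\Delta\qquad\text{for all }f\in\Theta .
\end{equation}

Let $T(y)=\E_\eps M(y+\sum_{i\le l}\eps_if_i)$ and $\psi(f)=\E T(f+\xi)-\E T(\xi)$. The function $\psi$ is convex and $\psi(0)=0$. It is even, because $M$ is even and $\xi+\sum_{i\le l}\eps_if_i$ is symmetric. So the left side of (\ref{stop}), which is $(\psi(f)+\psi(-f))/2$, equals $\psi(f)$.

Each element of $V(\rho)$ has the form $tf$ with $t\ge1$ and $f\in\Theta$. By convexity, $\psi(tf)\ge t\psi(f)\ge\Delta$.

Finally, $T$ is a 1-Lipschitz function of the projection of $y$ onto the span of $\mathcal G$. Reject $\mathbb H_0$ if $T(y)>\E T(\xi)+\Delta/2$. By Gaussian concentration, both error probabilities are at most $e^{-\Delta^2/8}=e^{-x}$.
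\end{proof}

In the next lemma we give up a little entropy to obtain a measure with small fluctuations in all directions. This idea is related to the decompositions of Eldan \cite{eld}.

\begin{lemma}\label{lsub}
Let $u_1,\ldots,u_N\in B$, $N\ge2$, and $h=\log N$. There is a symmetric random vector $\zeta$ with values in $\{(u_i-u_j)/2:\ i\ne j\}$ such that, for all $v$,
$$
\E\exp\ip v\zeta-1\le2\bigl(\exp\{\|v\|^2/h\}-1\bigr).
$$
\end{lemma}

\begin{proof}
If $h<2$, take $\zeta=\eps_1(u_1-u_2)/2$ and use $\cosh t\le e^{t^2/2}$.

Let $h\ge2$. For a probability vector $\nu$ put $\bar u_\nu=\sum_i\nu_iu_i$ and $\mathrm{Ent}(\nu)=-\sum_i\nu_i\log\nu_i$. Let $\mu$ maximize
$$
F(\nu)=\mathrm{Ent}(\nu)+\frac h8\|\bar u_\nu\|^2 .
$$
All $\mu_i$ are positive, because entropy has infinite slope at the boundary of the simplex. Hence $\log\mu_i=\frac h4\ip{\bar u_\mu}{u_i}+\mathrm{const}$. Substituting this, we get for every $\nu$
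$$
0\ge F(\nu)-F(\mu)=-\mathrm{KL}(\nu\|\mu)+\frac h8\|\bar u_\nu-\bar u_\mu\|^2 .
$$
The variational formula for the Kullback--Leibler divergence now gives
$$
\log\sum_i\mu_ie^{\ip v{u_i-\bar u_\mu}}=\max_\nu\bigl\{\ip v{\bar u_\nu-\bar u_\mu}-\mathrm{KL}(\nu\|\mu)\bigr\}\le\frac{2\|v\|^2}h .
$$
Let $i,j$ be independent with distribution $\mu$, and let $\zeta_0=(u_i-u_j)/2$. Then $\zeta_0$ is symmetric and $\E\cosh\ip v{\zeta_0}\le\exp\{\|v\|^2/h\}$.

Comparison with the uniform distribution gives $\mathrm{Ent}(\mu)\ge7h/8$. On the other hand, $\mathrm{Ent}(\mu)\le\log2+(1-\max_i\mu_i)h$. Thus $\mathbf P(i=j)\le\max_i\mu_i\le1/8+(\log2)/h<1/2$.

Let $\zeta$ be $\zeta_0$ conditioned on $i\ne j$. Since $\cosh-1\ge0$, the conditioning multiplies $\E\cosh\ip v{\zeta_0}-1$ by at most 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tlow}]
Let $\delta=4\rho$. Take points $\delta u_1,\ldots,\delta u_N\in U\cap\delta B$ with pairwise distances greater than $\delta/2$. Here $h=\log N$ equals $H(\delta)$, or is arbitrarily large if $H(\delta)=\infty$.

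Put $f=\delta\zeta$ with $\zeta$ from Lemma \ref{lsub}. Convexity and symmetry give $f\in U$, and $\rho<\|f\|\le\delta$. Let $z=\delta^4/h$. If $z\le1$, then
$$
\E\exp\ip f{f'}-1\le2(e^z-1)\le4z .
$$
By (\ref{ing}), $\alpha(K)+\beta(K,V(\rho))\ge1-z^{1/2}$. For $z>1$ this inequality is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ttwo}]
If $n^2\delta^4\le H(\delta)$, then Theorem \ref{tlow} with $\rho=\delta/8$ gives $\alpha+\beta\ge3/4$, since $H$ is nonincreasing. Hence $\rho_n(U)\ge\delta_n/8$.

Let $\delta=2\delta_n$, so that $H(\delta)<n^2\delta^4$. If $H(\delta)=0$, then $V(\delta)$ is empty and $\rho_n(U)\le\delta$. Otherwise $n^2\delta^4>\log2$. Then Theorem \ref{tup} with $m=\lceil n\delta^2\rceil$ and $x=\log4$ gives $\rho_n(U)\le C\tau\delta$.
\end{proof}

\subsection{Proof of Theorems of section \ref{srate}}

\begin{lemma}\label{lent}
The set $U$ is compact if and only if $H$ is finite. For $\gamma>0$, we have $e_k(U)=O(k^{-\gamma})$ if and only if $H(\delta)=O(\delta^{-1/\gamma})$ as $\delta\to0$.
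\end{lemma}

\begin{proof}
A ball of radius $\delta/4$ contains at most one of the points counted by $H(\delta)$. So $H(\delta)\le k$ whenever $\delta>4e_k(U)$. This proves both statements in one direction.

For the other direction let $N(\delta)$ be the least number of balls of radius $\delta$ with centers in $U$ that cover $U$. In a ball of radius $2\delta$ with center $f_0\in U$, consider points $f\in U$ with pairwise distances greater than $\delta$. The points $(f-f_0)/2$ lie in $U\cap\delta B$, so there are at most $e^{H(\delta)}$ of them. Taking a maximal such family in each ball, we get
$$
\log N(\delta)\le\log N(2\delta)+H(\delta).
$$
It remains to iterate this inequality up to the radius of $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trate}]
{\sl i.} For small $\rho$ choose $n\asymp\rho^{-1/r}$ with $\rho_n(U)<\rho$. Theorem \ref{tlow} gives $H(4\rho)\le(32n\rho^2)^2\le C\rho^{-1/s}$. Apply Lemma \ref{lent}.

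{\sl ii.} We use Lemma \ref{lent} and Theorem \ref{tup} with $x=\log4$.

If $s\le a_p$, take $m=1$ and $\delta=n^{-r}$. Then $H(\delta)\le Cn^{r/(2s)}=Cn^{1-2r}$, and all terms of (\ref{rho}) are $O(n^{-r})$.

If $s>a_p$, take $k=n^{2-4r}$, $m=\lceil k^{1/2}\rceil$ and $\delta=k^{-s-a_p}$. Then $H(\delta)\le Ck$ and $\tau_m\le Ck^{a_p}$. The first term of (\ref{rho}) is $O(k^{-s})=O(n^{-r})$. The other two are $O(k^{1/4}n^{-1/2})=O(n^{-r})$.
\end{proof}

From now on functions are identified with their coefficients in a fixed orthonormal basis. Define a prior $\Pi(l,N,u)$ on $\mathbb R^{lN}$ as follows. Split the coordinates into $l$ blocks of size $N$. Independently in each block choose one coordinate uniformly and set it equal to $\pm u$ with a random sign. All other coordinates are zero.

\begin{lemma}\label{lprior}
Let $l(\cosh(nu^2)-1)\le0.6N$ and let $V$ be the support of $\Pi(l,N,u)$. Then $\alpha(K)+\beta(K,V)\ge0.54$ for every test $K$.
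\end{lemma}

\begin{proof}
We have $\E\exp\{n\ip f{f'}\}=(1+(\cosh(nu^2)-1)/N)^l\le e^{0.6}$. Apply (\ref{ing}).
\end{proof}

\begin{lemma}\label{lcode}
Let $1\le p\le2$, $w_j\ge1$ and $\sum_je^{-w_j}\le k$. Then the set $\{\theta:\sum_jw_j^{1-p/2}|\theta_j|^p\le1\}$ can be covered by at most $e^{5k}$ balls of radius $k^{1/2-1/p}$.
\end{lemma}

\begin{proof}
Write $\theta_j=k^{-1/p}w_j^{1/2}t_j$, so that $\sum_jw_j|t_j|^p\le k$. Round each $t_j$ towards zero to an integer $z_j$. Then $(t_j-z_j)^2\le|t_j|^p$, so the squared error in $\theta$ is at most $k^{1-2/p}$.

Also $\sum_jw_j|z_j|\le k$. The number of such integer sequences is at most
$$
e^k\prod_j\sum_{z\in\mathbb Z}e^{-w_j|z|}\le e^k\prod_j(1+4e^{-w_j})\le e^{5k}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{tsharp}]
Define $\bar p\in[p,2]$ by $a_{\bar p}=\gamma-s$, and put $\kappa=2s-\gamma\ge0$. Then
$$
\gamma=\kappa+1/\bar p-1/2,\qquad 2\kappa+1/\bar p=2s+1/2 .
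$$
Let $v_j=j^\kappa$ if $\kappa>0$, and $v_j=(2\log(j+1))^\gamma$ if $\kappa=0$. Put
\begin{equation}\label{body}
U=\Bigl\{\theta:\ \sum_j|v_j\theta_j|^{\bar p}\le1\Bigr\}.
\end{equation}
This set has type $\bar p$, and hence type $p$.

{\sl Entropy.} If $\kappa=0$, Lemma \ref{lcode} with $w_j=2\log(j+1)$ gives $e_k(U)\le Ck^{-\gamma}$. The reverse bound holds because $U$ contains $2^k+1$ orthogonal vectors of norm at least $ck^{-\gamma}$.

If $\kappa>0$, apply Lemma \ref{lcode} to the coordinates $j>k$ with $w_j=1+2\log(j/k)$. Since $w_j^{1-\bar p/2}\le C(j/k)^{\kappa\bar p}$, the projection of $U$ onto these coordinates is covered by $e^{5k}$ balls of radius $C_1k^{-\gamma}$. Let $\delta=8C_1k^{-\gamma}$. A ball of radius $\delta$ in the first $k$ coordinates is covered by $17^k$ balls of radius $\delta/8$. Hence $H(\delta)\le Ck$, and $e_k(U)\le Ck^{-\gamma}$ by Lemma \ref{lent}. The reverse bound holds because $U$ contains a $k$-dimensional ball of radius $k^{-\gamma}$.

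{\sl Separation radius.} Theorem \ref{trate}, applied with $\bar p$, gives $\rho_n(U)=O(n^{-r})$. For the lower bound we choose the parameters of $\Pi(l,N,u)$ as follows.

If $\kappa>0$, take $N=l$ and $u=l^{-2s-1/2}$, where $l$ is the smallest integer with $nu^2\le1$.

If $\kappa=0$, take $l=1$ and $u=1/v_N$, where $N$ is the smallest integer with $nu^2\le\log N$.

In both cases Lemma \ref{lprior} applies, and $d=lN\to\infty$ as $n\to\infty$. Every vector $z\in\mathbb R^d$ in the support of the prior satisfies
\begin{equation}\label{support}
\|z\|_{\ell_{\bar p}}=1/v_d,\qquad \|z\|=l^{1/2}u\asymp n^{-r}.
\end{equation}
In particular $z\in U$. Thus $\rho_n(U)\ge cn^{-r}$.
\end{proof}

\subsection{Proof of Theorems of section \ref{slargest}}

\begin{proof}[Proof of Theorem \ref{tbesov}]
Theorem \ref{trate} shows that {\sl i.} implies {\sl ii.}

Assume {\sl iii.} and let $k=\lceil n^{2-4r}\rceil$. If $f\in U$ and $\|f\|\ge Cn^{-r}$ with $C$ large, then $b=\sum_{j\le k}\theta_j^2\ge\|f\|^2/2$. The statistic $\sum_{j\le k}\ip y{\phi_j}^2-k/n$ has mean $b$ and variance $2k/n^2+4b/n$. Chebyshev's inequality gives {\sl i.}

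Assume {\sl ii.} Let $d_k(W)$ be the Kolmogorov width of a set $W$, that is, the infimum of $\sup_{f\in W}\mathrm{dist}(f,F)$ over subspaces $F$ of dimension at most $k$. Write $d_k=d_k(U)$. We claim that, for all $j,k\ge1$,
\begin{equation}\label{iter}
d_{3k}\le C\bigl(d_k\,(j/k)^{1/2}+e_j(U)\bigr).
\end{equation}

We may assume that $\delta=d_{3k}/2>0$. Choose $F$ of dimension at most $k$ such that the projection $U'$ of $U$ onto $F^\perp$ lies in $2d_kB$. The set $U'$ is compact and $d_{2k}(U')\ge2\delta$. So it has a finite subset $\{f_i\}$ with $d_{2k}(\{f_i\})\ge\delta$. We work in the span of the $f_i$.

Let $Q$ be a symmetric operator with $0\le Q\le I$ and $\tr Q\le k$. It has at most $2k$ eigenvalues above $1/2$. Therefore $\max_i\ip{f_i}{(I-Q)f_i}\ge\delta^2/2$. By the minimax theorem there are probabilities $\pi_i$ such that $\Sigma=\sum_i\pi_i\,f_i\otimes f_i$ satisfies $\tr(I-Q)\Sigma\ge\delta^2/2$ for all such $Q$. Hence the eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ of $\Sigma$ satisfy
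$$
t:=\sum_{i>k}\lambda_i\ge\delta^2/2 .
$$

Let $R$ have the same eigenvectors as $\Sigma$ and eigenvalues $\min\{1,t/(k\lambda_i)\}$. Then $\tr R\Sigma=\sum_i\min\{\lambda_i,t/k\}$. Considering separately the cases $\lambda_k\ge t/k$ and $\lambda_k<t/k$, we see that $t\le\tr R\Sigma\le2t$.

Put $G=\sum_i\eta_i\pi_i^{1/2}Rf_i$ with independent standard Gaussian $\eta_i$. The covariance $R\Sigma R$ of $G$ has norm at most $t/k$ and trace at most $2t$. On $F^\perp$ we have $h_U=h_{U'}$. Gaussian averages dominate Rademacher averages up to a constant, so cotype 2 gives
$$
\E h_{U'}^2(G)\ge c\sum_i\pi_ih_{U'}^2(Rf_i)\ge c\Bigl(\sum_i\pi_i\ip{Rf_i}{f_i}\Bigr)^2\ge ct^2 .
$$
On the other hand, $U'$ contains a $4e_j(U)$-net of at most $2^j$ points, each of norm at most $2d_k$. Hence
$$
\bigl(\E h_{U'}^2(G)\bigr)^{1/2}\le Cd_k(jt/k)^{1/2}+4e_j(U)(2t)^{1/2}.
$$
The last two inequalities give (\ref{iter}).

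Take $j=\lceil c_0k\rceil$ in (\ref{iter}) with a small constant $c_0$. For large $k$ we get $(3k)^sd_{3k}\le\frac12k^sd_k+C$. Thus $d_k=O(k^{-s})$.

Choose subspaces $F_i$, $i\ge0$, of dimension at most $2^i$ that approximate $U$ within $C2^{-is}$. Let $E_i$ be spanned by $F_0,\ldots,F_i$ and the first $i$ elements of a dense sequence. Then $\dim E_i\le2^{i+2}$. In an orthonormal basis adapted to $E_0\subset E_1\subset\ldots$, every $f\in U$ satisfies $\sum_{j>2^{i+2}}\theta_j^2\le C2^{-2is}$. This proves {\sl iii.}
\end{proof}

For Theorem \ref{tspace} we need two published results (see also \cite{djt}, Chapters 13 and 14).

\smallskip
\noindent{\bf P} (Pisier \cite{pis}). Let $E$ be isomorphic to a Hilbert space with Banach--Mazur distance $D$. Then the $K$-convexity constant of $E$ is at most $C\log(1+D)$. Consequently, if $E^*$ has cotype $q<\infty$ with constant $C_q$, then $E$ has Rademacher type $p$, $1/p+1/q=1$, with constant at most $CC_q\log(1+D)$.

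\smallskip
\noindent{\bf MP} (Maurey and Pisier \cite{mp}). Let $q$ be the infimum of the cotypes of an infinite-dimensional Banach space. For every $d$ this space contains vectors $x^*_1,\ldots,x^*_d$ with $\|b\|_{\ell_q}\le\|\sum_ib_ix^*_i\|\le2\|b\|_{\ell_q}$ for all $b\in\mathbb R^d$.

\begin{proof}[Proof of i. in Theorem \ref{tspace}]
If $\gamma\ge s+\min\{s,1/4\}$, apply Theorem \ref{trate} with $p=1$. Otherwise $q<\infty$ and $\gamma>s+1/4-1/(2q)$. Then there is a finite $q'>q$ whose conjugate exponent $p$ satisfies $\gamma>s+a_p$.

Let $k=\lceil n^{2-4r}\rceil$ and $U'=U_A+k^{-\gamma}B$. The norm $\|\cdot\|_{U'}$ is equivalent to $\|\cdot\|$, with $D\le Ck^\gamma$. Its dual norm is $\|A^*x\|_{X^*}+k^{-\gamma}\|x\|$, which has cotype $q'$ with a constant independent of $k$. Take $m=\lceil k^{1/2}\rceil$. By {\bf P}, the set $U'$ has $\tau_m\le Ck^{a_p}\log(1+k)$.

Since $e_k(U')\le Ck^{-\gamma}$, the local entropy of $U'$ at some $\delta\asymp k^{-\gamma}$ is at most $k$. Theorem \ref{tup} gives
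$$
\rho_n(U_A)\le\rho_n(U')\le Ck^{a_p-\gamma}\log(1+k)+Ck^{1/4}n^{-1/2}=O(n^{-r}).\qedhere
$$
\end{proof}

\begin{proof}[Proof of ii. in Theorem \ref{tspace}]
Let $1/p+1/q=1$ and $s'=\max\{\gamma/2,\gamma-a_p\}$. The condition $\gamma<\gamma^*$ means that $s'<s$. Let $r'<r$ correspond to $s'$ by (\ref{rs}).

Let $W$ be the body (\ref{body}) constructed for $p$, $\gamma$ and $s'$. For this body either $\bar p=p$, or $\kappa=0$ and the priors have $l=1$. In both cases (\ref{support}) holds with $\ell_p$ in place of $\ell_{\bar p}$ and $r'$ in place of $r$.

Choose sample sizes $n_j$, and let $d_j$ be the dimensions of the corresponding priors. We take $n_j$ growing so fast that
\begin{equation}\label{fast}
d_{j+1}\ge2d_j,\qquad v_{2d_{j+1}}\ge100\,n_j^{1/2},\qquad 2^{-j}n_j^{r-r'}\to\infty .
\end{equation}

We construct operators $Q_j:X\to\ell_p^{d_j}$ by induction. Let $F\subset X^*$ be spanned by the coordinate functionals of $Q_1,\ldots,Q_{j-1}$. Take a finite subset of $B_X$ on which each $\varphi\in F$ attains at least half of its norm. The functionals vanishing on this subset form a subspace of finite codimension, which has the same cotypes as $X^*$. Choose $x_1^*,\ldots,x_{d_j}^*$ in it by {\bf MP}, and put $Q_jx=(x_i^*(x))_{i\le d_j}$. Then $\|Q_j\|\le2$.

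For $\varphi\in F$ and $x^*=\sum_ib_ix_i^*$ we have $\|\varphi\|\le2\|\varphi+x^*\|$. Therefore $\|b\|_{\ell_q}\le\|x^*\|\le3\|\varphi+x^*\|$. So, for any $z\in\mathbb R^{d_j}$, the functional $\varphi+x^*\mapsto\sum_ib_iz_i$ has norm at most $3\|z\|_{\ell_p}$. By Helly's lemma there is $x\in X$ with
\begin{equation}\label{lift}
\|x\|_X\le4\|z\|_{\ell_p},\qquad Q_jx=z,\qquad Q_ix=0\quad(i<j).
\end{equation}

Define $Ax$ by placing $2^{-j-1}Q_jx/v_{2d_j}$ on the coordinates $d_j+1,\ldots,2d_j$ for each $j\ge1$, and zero elsewhere. Since $\bar p\ge p$, for $x\in B_X$ we have $\|Ax\|_W\le\sum_j2^{-j}=1$. Hence $U_A\subset W$ and $e_k(U_A)=O(k^{-\gamma})$.

Fix $j$, and let $z$ be in the support of the prior for $n_j$. Apply (\ref{lift}) to $v_{d_j}z/4$. We get $x\in B_X$ such that:
\begin{itemize}
\item the blocks of $Ax$ before the $j$th vanish;
\item the $j$th block equals $c_jz$, where $c_j=2^{-j-3}v_{d_j}/v_{2d_j}\in[c2^{-j},1]$;
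\item by (\ref{fast}), the later blocks have total norm at most $0.01\,n_j^{-1/2}$.
\end{itemize}
The later blocks change the distribution of the observation by at most $0.01$ in total variation. Lemma \ref{lprior} remains applicable when $u$ is replaced by $c_ju$. Thus every test has $\alpha+\beta\ge0.53$ against these vectors $Ax$. Therefore $\rho_{n_j}(U_A)\ge c2^{-j}n_j^{-r'}$, and the claim follows from (\ref{fast}).
\end{proof}

\subsection{Proof of Theorem \ref{tquad}}

\begin{proof}
Let $e=e_k(U)$, and let $\mathcal G_0$ be a $2e$-net of $U$ with at most $2^k$ points. Let $\mathcal G$ be the union of the sets $j\mathcal G_0$ over integers $|j|\le m$. It is symmetric and $\log|\mathcal G|\le C(k+m)$. For $\|x\|_U\le m$, the distance $d(x)$ from $x$ to $\mathcal G$ is at most $2e(1+\|x\|_U)$.

Put $T_0(y)=\max_{g\in\mathcal G}\{2\ip yg-\|g\|^2\}$ and let $\hat g(y)$ be a maximizer. We have
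$$
T_0(x+\xi)=\|x\|^2+2\ip\xi x+\max_{g\in\mathcal G}\bigl\{2\ip\xi{g-x}-\|g-x\|^2\bigr\}.
$$
Let $Z=\max_{g\ne x}|\ip\xi{g-x}|/\|g-x\|$, so that $\E Z^2\le C(k+m)$. Put $b(x)=\E T_0(x+\xi)-\|x\|^2$. The function $b$ is even and continuous. The last maximum is at most $Z^2$, and at least its value at the point of $\mathcal G$ nearest to $x$. This gives
$$
-d^2(x)\le b(x)\le\E Z^2,\qquad \|\hat g(x+\xi)-x\|\le d(x)+2Z .
$$
Put $L=C(k+m+m\tau_m^2e^2)$. It follows that, for all $f_1,\ldots,f_m\in U$ and $x=\sum_{i\le m}\eps_if_i$,
\begin{equation}\label{L}
|\E\, b(x)|\le L,\qquad \E\|\hat g(x+\xi)-x\|^2\le L .
\end{equation}

The function $F(f_1,\ldots,f_m)=\E\, b(\sum_{i\le m}\eps_if_i)$ is continuous and symmetric in its arguments. For each choice of $f_1,\ldots,f_{m-1}\in U$ consider the continuous function
$$
D(f)=F(f_1,\ldots,f_{m-1},f)-F(f_1,\ldots,f_{m-1},0),\qquad f\in U.
$$
We claim that some finite convex combination of the functions $D$ has supremum norm at most $3L/m$.

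Suppose not. By the Hahn--Banach and Riesz theorems there is a signed measure $\mu$ on $U$, of total variation 1, with $\int D\,d\mu\ge3L/m$ for all $D$. Add mass at $0$ to the positive and negative parts of $\mu$ to obtain probability measures $\pi_+$ and $\pi_-$. Since $D(0)=0$,
$$
\int F(f_1,\ldots,f_{m-1},f)\,(\pi_+-\pi_-)(df)\ge3L/m
$$
for all $f_1,\ldots,f_{m-1}$. Replacing $\pi_-$ by $\pi_+$ in one argument at a time, we get $\int F\,d\pi_+^{\otimes m}-\int F\,d\pi_-^{\otimes m}\ge3L$. This contradicts $|F|\le L$, and the claim is proved.

Draw $(f_1,\ldots,f_{m-1})$ with the weights of this convex combination, and put $S=\sum_{i<m}\eps_if_i$. Define
$$
\hat Q=\E_ST_0(y+S)-\E\, T_0(\xi+S).
$$
Given the $f_i$, the vector $S$ is symmetric, and $b$ is even. Therefore
$$
|\E_f\hat Q-\|f\|^2|=|\E\, b(f+S)-\E\, b(S)|\le3L/m .
$$
Since $\E S=0$, the gradient of $\hat Q$ is almost everywhere
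$$
2\E_S\hat g(y+S)=2f+2\E_S\bigl(\hat g(y+S)-f-S\bigr).
$$
Since $\E\|f+S\|_U^2=\E\|\eps_mf+S\|_U^2$, the second bound in (\ref{L}) also holds for $x=f+S$. The Poincar\'e inequality gives $\mathbf{Var}_f\,\hat Q\le8\|f\|^2+8L$.

Finally, $L^{1/2}\le L/m+m$. So the root mean squared error of $\hat Q$ is at most
$$
C(L/m+m+\|f\|)\le C(\tau_m^2e^2+k/m+m+\|f\|).\qedhere
$$
\end{proof}

\end{document}
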